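# The Price of Overestimating the Radius in Conditional Gradient Methods over Cones

Claude

*Autonomous unpublished manuscript*

## Abstract

To run the conditional gradient method over a cone, one truncates the cone at a guess $R$ for the norm of a solution. The classical error bound is then $O(LR^2/k)$, and conic descent was designed to avoid this cost. We determine what a poor guess really costs. Let $D$ be the radius of the initial sublevel set. With a backtracking line search, the unmodified method has error $O(LDR/k)$. For convex quadratics, including underdetermined least squares over the positive semidefinite cone, the error is only $O(LD^2\log(1+R/D)/k)$. Four-dimensional examples show that both bounds are tight. In contrast, exact line search on general smooth objectives can have error of order $LR^2/k$ even when $D$ is bounded. In the worst case it is therefore slower than backtracking by a factor of order $R/D$.

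## 1 Introduction

Consider the problem

$$
\begin{aligned}
\text{minimize}\quad & f(x)\\
\text{subject to}\quad & x\in K
\end{aligned}
\tag{1}
$$

in the setting of Duchi, Hinder, Naber and Ye [4]. The cone $K\subset\mathbf R^n$ is proper and convex. The objective is convex, its gradient is $L$-Lipschitz with respect to a norm $\|\cdot\|$, and no nonzero vector in $K$ is a recession direction of $f$. The sublevel sets of $f$ in $K$ are therefore compact. We write $x^\star$ for a minimizer and $p^\star=f(x^\star)$.

Conic descent (CD), introduced in [4], has error at most $2L\|x^\star\|^2/(k+2)$ after $k$ iterations. The older approach is to guess $R\ge\|x^\star\|$ and run the conditional gradient method (CG) on $\{x\in K\mid\|x\|\le R\}$, with error $O(LR^2/k)$. The case for CD rests on the gap between these constants, and on examples where CG with a large $R$ stalls repeatedly. Yet the authors of [4] remark that $R$ must grow quickly with the length of the stall in their worked example. This would be surprising if the cost were quadratic in $R$.

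We ask how the convergence of CG depends on $R$ when the scale of the problem is held fixed. Let $D$ be the radius of $\{x\in K\mid f(x)\le f(0)\}$, which does not depend on $R$. For large $R/D$ and large $k$, the worst-case value of $k(f(x_k)-p^\star)$ is as follows.

| Objective | Backtracking line search | Exact line search |
|---|---|---|
| smooth convex | $\Theta(LDR)$ | $\Theta(LR^2)$ |
| convex quadratic | $\Theta(LD^2\log(R/D))$ | $\Theta(LD^2\log(R/D))$ |

To our knowledge, the best previous bound in all four cases was $O(LR^2)$.

**Prior work on the diameter in conditional gradient bounds** The squared diameter of the feasible set, or a curvature constant with the same scaling, appears in the standard analyses of CG [6, 10], including that of Armijo steps [5]. The rate $1/k$ cannot be improved in general [2, 10]. Those lower bounds do not address a redundant constraint that is loosened while the problem stays fixed. CG on compact restrictions of unbounded regions is studied in [3]. For symmetric feasible sets, [12] relates the limit of large radius to matching pursuit.

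**Prior work on methods that avoid the diameter** The bounds known to us that do not involve $R$ all change the algorithm. The closest result is due to Harchaoui, Juditsky and Nemirovski [9]. For norm-penalized objectives, they minimize over a triangle containing the origin at every iteration and obtain $O(LD^2/k)$. We borrow the parameter $D$ from them. CD, its momentum version [11], and nonnegative matching pursuit [13] also provide for separate moves toward the origin. Garber and Wolf [8] obtain bounds involving the initial sublevel set by using a nearest extreme point oracle, and [7] sharpens these. We change neither the iteration nor its oracle.

**Contributions**

- We show that under a sufficient decrease condition, the constant of CG is at most linear in $R$ (Theorem 1).
- For quadratic and nearly quadratic objectives, we show that it is logarithmic in $R$ (Theorem 2). This requires neither strong convexity nor strict complementarity, and the bound does not involve the dimension.
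- We give matching lower bounds in four dimensions (Theorem 3).
- We show that exact line search can pay the full factor $R^2$ on problems where backtracking pays at most $R$ (Theorem 4). Upper bounds for other step size rules usually carry over to exact line search, but Theorem 1 does not.

**Notation** The dual cone is $K^*$. Since $K$ is proper, we can fix a vector $a$ with $\|x\|\le a^Tx$ for all $x\in K$. For the $\ell_1$-norm on $\mathbf R^n_+$ and the nuclear norm on $\mathbf S^n_+$, we take $a=\mathbf 1$ and $a=I$, so that equality holds. We assume $\Delta=f(0)-p^\star>0$ and define

$$
r(t)=\max\{a^Tx\mid x\in K,\ f(x)\le p^\star+t\},\qquad D=r(\Delta),\qquad \rho=r(0).
$$

Thus $\rho$ is the radius of the solution set. By compactness, $r(t)\to\rho$ as $t\to0$. We write $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$. Numerical constants have not been optimized.

## 2 Algorithm

Algorithm 1 is ordinary CG on the truncated cone. We assume throughout that $R\ge\|x^\star\|$.

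---
**Algorithm 1** Conditional gradient with radius $R$

---
1: $x_0=0$
2: **for** $k=0,1,2,\ldots$ **do**
3: &emsp;**if** $\nabla f(x_k)\in K^*$ **then** $s_k=0$
4: &emsp;**else** $s_k=Rv_k$, where $v_k\in\operatorname{argmin}\{\nabla f(x_k)^Tv\mid v\in K,\ \|v\|\le1\}$
5: &emsp;choose $\gamma_k\in[0,1]$ and set $x_{k+1}=x_k+\gamma_k(s_k-x_k)$
6: **end for**

---

Line 3 gives an *origin step*. Line 4 gives a *far step*, for which $a^Ts_k\ge\|s_k\|=R$. With exact line search, an origin step is the rescaling step of CD. A far step has the form $x_{k+1}=(1-\theta/R)x_k+\theta v_k$, which for large $R$ is close to the other step of CD. So CG resembles CD with the rescaling postponed until the gradient enters $K^*$. Our question is how long it can be postponed.

Let $h_k=f(x_k)-p^\star$ and $G_k=\nabla f(x_k)^T(x_k-s_k)$. Convexity gives $G_k\ge h_k$. Let $\phi_k(\gamma)=f(x_k+\gamma(s_k-x_k))$. We call $\omega>0$ a *curvature bound* for step $k$ if

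$$
\phi_k(\gamma)\le\phi_k(0)-G_k\gamma+\tfrac12\omega\gamma^2\quad\text{for all }\gamma\in[0,1].
$$

Any positive $\omega\ge L\|s_k-x_k\|^2$ qualifies. For $\alpha\in(0,1/2]$, the step sizes are *$\alpha$-admissible* if, for all $k$,

$$
f(x_k)-f(x_{k+1})\ge\alpha\gamma_kG_k
\tag{2}
$$

and

$$
\gamma_k\ge\tfrac12\min\{1,G_k/\omega\}\quad\text{for every curvature bound }\omega.
\tag{3}
$$

**Backtracking line search** Take the largest $\gamma_k\in\{1,\frac12,\frac14,\ldots\}$ that satisfies (2) with $\alpha=1/2$. Every $\gamma\le\min\{1,G_k/\omega\}$ passes this test, so (3) holds. This rule is $\frac12$-admissible and uses no problem constants.

**Exact line search** Take a minimizer $\gamma_k$ of $\phi_k$ on $[0,1]$. With $\bar\gamma=\min\{1,G_k/\omega\}$,

$$
\phi_k(0)-G_k\gamma_k\le\phi_k(\gamma_k)\le\phi_k(\bar\gamma)\le\phi_k(0)-\tfrac12G_k\bar\gamma,
$$

so (3) holds. Condition (2) can fail, because a long step may gain very little.

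## 3 Theory

### 3.1 Lipschitz continuous gradient (convex objective)

The standard analysis charges every step for the full diameter. However, the iterates are weighted averages of the points $s_k$, and they stay in a set of radius $D$. Vectors in a proper cone cannot cancel, so far steps can carry only a fraction of order $D/R$ of the total weight. This saves a factor of $R/D$. The proof is in Appendix A.

**Theorem 1.** *If the step sizes are $\alpha$-admissible, then Algorithm 1 satisfies*

$$
f(x_k)-p^\star\le\frac{40LDR}{\alpha(k+1)}
\qquad\text{and}\qquad
\limsup_{k\to\infty}k\,(f(x_k)-p^\star)\le\frac{40L\rho R}{\alpha}.
$$

For a unique solution on $\mathbf R^n_+$ or $\mathbf S^n_+$, we have $\rho=\|x^\star\|$. The asymptotic constant is then of the order of the geometric mean of the constant of CD and the classical constant of CG.

**Short step variant** The step size $\gamma_k=\min\{1,G_k/(L\|s_k-x_k\|^2)\}$ satisfies (2) with $\alpha=1/2$. It satisfies (3) for $\omega\ge L\|s_k-x_k\|^2$, and Appendix A uses no other curvature bounds. Theorem 1 therefore holds for this rule too.

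### 3.2 Lipschitz continuous gradient (nearly quadratic objective)

For $\chi\ge1$, we call $f$ *$\chi$-nearly quadratic* if there is a positive semidefinite matrix $H$ such that, with $|d|_H=(d^THd)^{1/2}$,

$$
\tfrac12|y-x|_H^2\le f(y)-f(x)-\nabla f(x)^T(y-x)\le\tfrac\chi2|y-x|_H^2\quad\text{for all }x,y\in K.
\tag{4}
$$

Every convex quadratic qualifies with $\chi=1$. More generally, $\varphi(Ax)+b^Tx$ qualifies for any matrix $A$ when $\varphi$ is smooth and strongly convex with condition number $\chi$.

For these objectives, exact line search is $\frac1{2\chi}$-admissible. Indeed, adding the left inequality of (4) for the pairs $(x_k,x_{k+1})$ and $(x_{k+1},x_k)$ gives $\phi_k'(\gamma_k)\ge-G_k+\gamma_k|s_k-x_k|_H^2$. Since $\phi_k'(\gamma_k)\le0$, we get $\gamma_k|s_k-x_k|_H^2\le G_k$. The right inequality of (4) then gives

$$
\phi_k(\gamma_k)\le\phi_k(\gamma_k/\chi)\le\phi_k(0)-\frac{\gamma_kG_k}{2\chi}.
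$$

**Theorem 2.** *There is an absolute constant $C$ such that, if $f$ is $\chi$-nearly quadratic and the step sizes are $\alpha$-admissible, then Algorithm 1 satisfies*

$$
f(x_k)-p^\star\le\frac{C\chi^2LD^2}{\alpha(k+1)}\log\Big(1+\frac RD\Big)
$$

*and*

$$
\limsup_{k\to\infty}k\,(f(x_k)-p^\star)\le\frac{C\chi^2LD^2}{\alpha}\log\Big(1+\frac{\rho R}{D^2}\Big).
$$

The proof is in Appendix B. Its main step shows that within a run of consecutive far steps, each step carries a fixed fraction of the weight that the run has yet to add. The fraction does not depend on $R$. The remaining weight thus decays geometrically, and the run ends after logarithmically many steps.

**Unbounded polyhedron variant** The first bound also applies to a "big-$M$" constraint $\mathbf 1^Tx\le R$ on a polyhedron $Q\subset\mathbf R^n_+$, when the linear subproblem returns vertices. Choose $\Delta>0$ so that $f-p^\star\le\Delta$ at $x_0$ and at every vertex of $Q$. Define $D$ with $Q$ in place of $K$, and increase $L$ if necessary so that $\Delta\le LD^2/2$. The bound then holds for $R\ge4D$, as explained at the end of Appendix B.

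### 3.3 Lower bounds

All examples use the $\ell_1$-norm on an orthant. Let $c=1/100$ and $0<\mu\le\nu\le c$. For $x=(\xi_1,\xi_2,\xi_3,\xi_4)\in\mathbf R^4_+$, define

$$
f(x)=c\xi_1+\tfrac12(2\xi_1+\xi_2-1)^2+\tfrac12(\xi_3-\xi_4)^2+\psi(\xi_3+\xi_4-c),
\qquad
\psi(t)=\tfrac\mu2t_-^2+\tfrac\nu2t_+^2.
\tag{5}
$$

Here $L=4$, $p^\star=0$, and the unique minimizer is $(0,1,c/2,c/2)$. Since $\Delta\le1$, we have $D\le3+\sqrt{2/\nu}\le2/\sqrt\nu$.

**Theorem 3.** *If $f$ is given by (5) and $R\ge10^4/\nu$, then Algorithm 1 with either backtracking or exact line search satisfies, for every $k\ge0$,*

$$
f(x_k)-p^\star\ge\frac1{205+2800k/\ell},\qquad\text{where }\ell=\frac{\log(1+\mu R)}{\mu}.
$$

The proof is in Appendix C. For $R\ge10^6$, three choices of parameters show that the upper bounds are sharp.

- With $\mu=\nu=c$, we obtain a single quadratic, independent of $R$, for which $k(f(x_k)-p^\star)$ is of order $\log R$ for all large $k$.
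- With $\mu=1/R$ and $\nu=c$, we have $D\le20$ and $\ell=R\log2$. This matches both bounds of Theorem 1.
- Given $\bar D\ge20$, take $\mu=\nu=\max\{4/\bar D^2,10^4/R\}$. Then $f$ is quadratic, $D\le\bar D$, and $\ell=\Omega(\bar D^2\log(1+R/\bar D^2))$. This matches the second bound of Theorem 2, including its change from linear to logarithmic growth near $R=D^2/\rho$.

Other values of $L$ and $\rho$ follow by scaling. Our last result shows that condition (2) cannot be dropped from Theorem 1. Its proof is in Appendix D.

**Theorem 4.** *If $R\ge40$ and $k\ge R^4$, then there is an instance of (1) on an orthant, with a strictly convex objective, $\|x^\star\|_1=1$ and $D\le9$, on which Algorithm 1 with exact line search satisfies*

$$
f(x_k)-p^\star\ge\frac{LR^2}{30000\,k}.
$$

By Theorem 1, backtracking has error at most $720LR/k$ on the same instance. Exact line search loses because its origin steps are long but gain almost nothing. Each one shrinks the iterate enough to make room for another long run of far steps.

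## 4 Optimization over the positive semidefinite cone

The memory-efficient methods of [4, 15] minimize $\varphi(\mathcal G(X)-g)$, where $\mathcal G$ is linear, while storing only $y=\mathcal G(X)-g$ and a sketch of $X$. Both line searches can be carried out using $y$ and $\mathcal G(s_k)$ alone, so our bounds apply to these implementations. If $\varphi$ is smooth and strongly convex and $D$ is finite, Theorem 2 applies however large the nullspace of $\mathcal G$ may be.

The lower bounds transfer to $\mathbf S^n_+$ through the objective $f(\operatorname{diag}X)$. Its gradient is diagonal, so coordinate vectors are valid answers to the eigenvector subproblem, and $L$, $D$ and $\rho$ are unchanged.

### 4.1 Examples

**Phase retrieval** The objective in [4] is $\|\mathcal A(X)-b\|_2^2$ plus a trace penalty. With $q$ masks there are $qn$ measurements, and $\mathbf 1^T\mathcal A(X)=q\operatorname{tr}X$. On the initial sublevel set, $\|\mathcal A(X)\|_2\le2\|b\|_2$, so

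$$
D\le2\sqrt{n/q}\,\|b\|_2.
$$

The objective is quadratic. By Theorem 2, raising the trace bound beyond this value increases the error bound only logarithmically.

**The stalling example** Appendix E of [4] minimizes $\frac12x^T(I+\mathbf 1\mathbf 1^T)x-\mathbf 1^Tx$ over $\mathbf R^n_+$. It argues that for very large $R$, the error of CG stays above a constant for $n$ iterations. Here $L=2$ and $D\le2$ in every dimension, so Theorem 2 gives error $O(\log(2+R)/k)$ uniformly in $n$. Such a stall therefore requires $R$ to be exponential in $n$.

## Broader Impact

This work is theoretical. When a norm bound must be guessed, it supports erring on the large side and using backtracking. CD retains the stronger guarantee, since its bound involves neither $R$ nor $D$.

## A Proof of Theorem 1

We count the iterations needed to halve the error. Fix $0<\epsilon<\Delta$, and let

$$
I=\{k\mid h_k\le2\epsilon,\ h_{k+1}>\epsilon\},\qquad r=r(\min\{2\epsilon,\Delta\}).
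$$

By (2), $h_k$ is nonincreasing, so $I$ consists of consecutive integers. For $k\in I$, we have $G_k>\epsilon$, and both $a^Tx_k$ and $a^Tx_{k+1}$ lie in $[0,r]$. Since $\nabla f(x^\star)^Tx^\star=0$, smoothness gives

$$
\epsilon<\Delta\le\tfrac12L\|x^\star\|^2,\qquad\text{where }\|x^\star\|\le\min\{r,R\}\text{ and }r\le D.
\tag{6}
$$

The objective falls by at most $\epsilon$ over $I$, so (2) implies

$$
\sum_{k\in I}\gamma_k\le\frac1\alpha.
\tag{7}
$$

Next, sum the identity $\gamma_ka^Ts_k=a^Tx_{k+1}-a^Tx_k+\gamma_ka^Tx_k$ over $I$. This gives

$$
\sum_{k\in I}\gamma_ka^Ts_k\le r+\frac r\alpha\le\frac{3r}{2\alpha}.
\tag{8}
$$

The distance $\|s_k-x_k\|$ is at most $2R$ and also at most $a^Ts_k+r$. Hence $\omega_k=2LR(a^Ts_k+r)$ is a curvature bound. It exceeds $\epsilon$ by (6), so (3) yields $\gamma_k\omega_k\ge\epsilon/2$. On the other hand, (7) and (8) give $\sum_{k\in I}\gamma_k\omega_k\le5LrR/\alpha$. Therefore

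$$
|I|\le\frac{10LrR}{\alpha\epsilon}.
\tag{9}
$$

The theorem follows from the next lemma with $\Phi(r)=10LrR/\alpha$, which is at least $\Delta$ by (6).

**Lemma 1.** *Let $\Phi\ge\Delta$ be continuous and nondecreasing on $[\rho,D]$. If $|I|\le\Phi(r)/\epsilon$ for every $\epsilon\in(0,\Delta)$, then $h_k\le4\Phi(D)/(k+1)$ and $\limsup_kkh_k\le4\Phi(\rho)$.*

*Proof.* At most $|I|+1\le2\Phi(r)/\epsilon$ indices $j$ satisfy $\epsilon<h_j\le2\epsilon$. Summing over $\epsilon,2\epsilon,4\epsilon,\ldots$ shows that at most $4\Phi(D)/\epsilon$ indices satisfy $h_j>\epsilon$. If $\epsilon<h_k$, these include $0,\ldots,k$. Letting $\epsilon$ increase to $h_k$ proves the first claim.

Now fix $t\in(0,\Delta)$, and let $N_t<\infty$ be the number of indices with $h_j>t/2$. The same summation over the remaining indices gives $k+1\le N_t+4\Phi(r(t))/\epsilon$ whenever $\epsilon<h_k$. Thus $\limsup_kkh_k\le4\Phi(r(t))$, and we let $t\to0$. ∎

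## B Proof of Theorem 2

Keep $\epsilon$, $I$ and $r$ as in Appendix A, and define

$$
E=45\chi^2D^2,\qquad\Lambda(r)=E\log(1+rR/E)\ge\tfrac12\min\{rR,E\}.
$$

We will show that

$$
|I|\le\frac{65L\Lambda(r)}{\alpha\epsilon}.
\tag{10}
$$

By (6), $L\Lambda(r)\ge\Delta$. Lemma 1 and the inequality $\Lambda(r)\le E\log(1+rR/D^2)$ then give the theorem with $C=12000$.

If $R<4D$, then $rR\le E$, and (10) follows from (9). Assume from now on that $R\ge4D$.

**Origin steps** Optimality of $x^\star$ and (4) give $|x-x^\star|_H^2\le2(f(x)-p^\star)$ on $K$. Applying this at $0$ and at $x_k$ shows that $|x_k|_H^2\le8\Delta$. Thus $8\chi\Delta$ and $Lr^2$ are both curvature bounds for an origin step in $I$, and both exceed $\epsilon$. By (3) and (7), the number of origin steps in $I$ is at most

$$
\frac{\min\{16\chi\Delta,\ 2Lr^2\}}{\alpha\epsilon}.
\tag{11}
$$

The far steps in $I$ therefore form at most $M=17\chi\Delta/(\alpha\epsilon)$ maximal runs of consecutive steps.

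**The length of one run** Consider a run that ends at the iterate $x_u$. For each step $t$ of the run, write

$$
x_u=x_t+w_t(\bar s_t-x_t),\qquad w_t=1-\prod_{j=t}^{u-1}(1-\gamma_j),
$$

where $\bar s_t$ is a convex combination of $s_t,\ldots,s_{u-1}$. Set $w_u=0$. The point $\bar s_t$ lies in the truncated cone, and $a^T\bar s_t\ge R$. Hence $w_tR\le a^Tx_u\le D$, so $\gamma_t\le w_t\le1/4$. Because $\gamma_t<1/2$, condition (3) with $\omega=4LR^2$ gives

$$
\gamma_t\ge\frac{G_t}{8LR^2}\ge\underline\gamma,\qquad\text{where }\underline\gamma=\frac{\epsilon}{8LR^2}.
\tag{12}
$$

We next show that $f$ is curved in the direction $d=\bar s_t-x_t$. Let $z=x_t+(2D/R)d$. Then $z\in K$ and $a^Tz\ge2D$, so $\lambda=(f(z)-p^\star)/\Delta$ exceeds $1$. By convexity, $x^\star+(z-x^\star)/\lambda$ lies in the initial sublevel set. It follows that $2D/\lambda\le D$, that is, $f(z)-p^\star\ge2\Delta$.

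Since $f(x_u)\le f(x_t)$, convexity gives $\nabla f(x_t)^Td\le0$. The right inequality of (4) now yields

$$
2\Delta\le\Delta+\frac\chi2\Big(\frac{2D}R\Big)^2|d|_H^2,
\qquad\text{so}\qquad
|d|_H^2\ge\frac{\Delta R^2}{2\chi D^2}.
$$

The choice of $s_t$ ensures that $\nabla f(x_t)^Td\ge-G_t$. By the left inequality of (4),

$$
0\ge f(x_u)-f(x_t)\ge-w_tG_t+\tfrac12w_t^2|d|_H^2.
$$

Combining these bounds with (12), we obtain

$$
w_t\le\frac{4\chi D^2G_t}{\Delta R^2}\le\kappa\gamma_t,\qquad\text{where }\kappa=\frac{32\chi LD^2}{\Delta}\ge1.
$$

Consequently,

$$
w_t-w_{t+1}=\gamma_t(1-w_{t+1})\ge\frac{\gamma_t}2\ge\frac{w_{t+1}+\kappa\underline\gamma}{4\kappa}.
$$

Going backward from $t=u$, the quantity $w_t+\kappa\underline\gamma$ grows by a factor of at least $1+1/(4\kappa)\ge e^{1/(5\kappa)}$ per step. If $W$ is the sum of the step sizes in the run, then every $w_t\le W$. The run therefore has length at most

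$$
5\kappa\log\Big(1+\frac W{\kappa\underline\gamma}\Big).
$$

**Summing over runs** By (8), the values of $W$ sum to at most $3r/(2\alpha R)$. The logarithm is concave, and $m\mapsto m\log(1+b/m)$ is increasing for $b>0$. So the number of far steps in $I$ is at most

$$
5\kappa M\log\Big(1+\frac{3r}{2\alpha RM\kappa\underline\gamma}\Big)
=\frac{2720\chi^2LD^2}{\alpha\epsilon}\log\Big(1+\frac{3rR}{136\chi^2D^2}\Big)
\le\frac{61L\Lambda(r)}{\alpha\epsilon}.
$$

Since $\Lambda(r)\ge r^2/2$, the count (11) is at most $4L\Lambda(r)/(\alpha\epsilon)$. This proves (10). ∎

For the polyhedral variant, take $a=\mathbf 1$ and $r=D$. A vertex of the truncated polyhedron either satisfies $\mathbf 1^Ts=R$ or is a vertex of $Q$. Vertices of the second kind take the place of the origin. They satisfy $|s-x_k|_H^2\le8\Delta$, so at most $16\chi\Delta/(\alpha\epsilon)\le8\chi LD^2/(\alpha\epsilon)$ steps in $I$ use them. Inequalities (7) and (8) and the analysis of far steps are unchanged, with $Q$ in place of $K$.

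## C Proof of Theorem 3

As in the classical example of Canon and Cullum [2], the first steps put weight on a coordinate that vanishes at the optimum, and this weight can only be removed by shrinking the whole iterate. We show that after each origin step, CG needs $\Omega(\ell)$ far steps before it can take another.

Let

$$
m_1(x)=2\xi_1+\xi_2-1,\qquad m_2(x)=\xi_3-\xi_4,\qquad m_3(x)=\xi_3+\xi_4-c.
$$

Along the segment from $x$ to $s$, the second derivative of $f$ lies, wherever it exists, between

$$
\omega_-=(m_1(s)-m_1(x))^2+(m_2(s)-m_2(x))^2
\quad\text{and}\quad
\omega_+=\omega_-+\nu(m_3(s)-m_3(x))^2.
$$

Both line searches satisfy

$$
\tfrac12\min\{1,G/\omega_+\}\le\gamma\le G/\omega_-.
\tag{13}
$$

The lower bound is (3). The upper bound follows from (2) for backtracking and from $\phi_k'(\gamma_k)\le0$ for exact line search. We use no other property of the step sizes.

**The first steps** On the ray through $e_1$, the gradient is $(2m_1+c,\ m_1,\ -\mu c,\ -\mu c)$. CG selects $Re_1$ as long as $m_1<-c$. By (13), it does not pass the minimizer on this ray, where $m_1=-c/2$. On the ray, $f\ge c/2-c^2/8>1/205$, so the claimed bound holds while the iterates remain there.

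Let $k_0$ be the first iteration that selects another vertex. If there is none, we are done. At $x_{k_0}$, we have $-c\le m_1\le-c/2$ and $0.495\le\xi_1\le0.5$.

**Normalized variables** From $k_0$ on, define

$$
P=c\xi_1,\qquad(A,B,T)=\frac{(m_1,m_2,m_3)}P,\qquad F=\psi'(T).
$$

Since $\psi'$ is positively homogeneous, the last three entries of $\nabla f/P$ are $A$, $F+B$ and $F-B$. Also,

$$
S:=\frac{\nabla f(x)^Tx}P=1+A+cF+P(A^2+B^2+FT).
$$

Primes on these variables denote their values after a step. A step with $\gamma<1$ toward a vertex other than $Re_1$ gives $P'=(1-\gamma)P$. With $\delta=\gamma/P'$, we have

$$
1/P'=1/P+\delta.
\tag{14}
$$

The possible steps are as follows.

| Vertex | Selected only if | $G/P$ | $A'$ | $\lvert B'\rvert$ | $T'$ |
|---|---|---|---|---|---|
| $0$ | $A\ge0$ and $F\ge\lvert B\rvert$ | $S$ | $A-\delta$ | $\lvert B\rvert$ | $T-c\delta$ |
| $Re_2$ | $A<0$ | $S-RA$ | $A+(R-1)\delta$ | $\lvert B\rvert$ | $T-c\delta$ |
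| $Re_3$ or $Re_4$ | $F-\lvert B\rvert\le\min\{A,0\}$ | $S+R(\lvert B\rvert-F)$ | $A-\delta$ | $\big\lvert\lvert B\rvert-R\delta\big\rvert$ | $T+(R-c)\delta$ |

**Invariants** We show by induction that for $k\ge k_0$, the vertex $Re_1$ is not selected, and

$$
-2.1\le A\le\tfrac14,\qquad|B|+2F\le\frac3R,\qquad T+\frac{cA}{R-1}\ge-2.5.
\tag{15}
$$

At $k_0$, we have $A\in[-2.03,-1]$, $B=0$ and $T\in[-2.03,-2]$, so (15) holds.

Recall that $P\le1/200$, $R\ge10^6$ and $\nu R\ge10^4$. Whenever (15) holds, it follows that

$$
-2.6\le T\le\frac3{2\nu R}\le0.00015,\qquad F\ge-0.026,\qquad|B|\le0.06,\qquad|S-1-A|\le0.03.
$$

In particular, $S\le1.28$. For a far step, $G/P\le3R$ and $\omega_-\ge(R-2)^2$. By (13), such a step has $\gamma<10^{-7}$ and

$$
\theta:=R\delta\le1.1\,\frac{G}{PR}.
\tag{16}
$$

*A step toward the origin.* Here $A\ge0$, $T\ge0$, $S\in[0.97,1.28]$ and $1\le\omega_-\le\omega_+\le1.01$. By (13), $\gamma\le0.0064$ and $0.48\le\delta\le1.3$. Thus

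$$
-1.3\le A'\le\tfrac14,\qquad-0.013\le T'\le-0.004.
\tag{17}
$$

Since $F$ decreases and $B$ is unchanged, (15) is preserved.

*A step toward $Re_2$.* By (16),

$$
A\le A'\le A+1.1(1.5/R+|A|)\le\tfrac14.
$$

The second expression in (15) decreases, and the third is unchanged.

*A step toward $Re_3$ or $Re_4$.* Here $A\ge F-|B|\ge-0.09$, and (16) gives

$$
\theta\le1.1(1.5/R+|B|-F)\le0.1.
\tag{18}
$$

Hence $-0.1\le A'\le A$, and the third expression in (15) increases. For the second expression, note that $F'\le F+\nu\theta$. If $\theta\le|B|$, then $|B'|+2F'\le|B|+2F$. Otherwise,

$$
\begin{aligned}
|B'|+2F'&\le(1+2\nu)\theta-|B|+2F\\
&\le1.2(1.5/R+|B|-F)-|B|+2F\\
&\le1.8/R+0.4(|B|+2F)\le3/R.
\end{aligned}
$$

It remains to exclude $Re_1$, which can be selected only if $m_1\le-c$. A step toward $Re_2$ strictly increases $m_1$. The other steps end with $m_1=P'A'\ge-1.3/200>-c$. Since $m_1\ge-c$ at $k_0$, we have $m_1>-c$ afterward. This completes the induction.

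**Spacing of the origin steps** By (17), an origin step leaves $T\le-0.004$, and the next one requires $T\ge0$. Let $Y=5/(4\mu R)-T$. A step toward $Re_2$ increases $Y$. If $T<0$, then (15) and (18) show that a step toward $Re_3$ or $Re_4$ satisfies

$$
T'-T\le\theta\le1.1(4.5/R+3\mu|T|)\le4\mu Y,
$$

so $Y'\ge(1-4\mu)Y$. Between two origin steps, $Y$ must fall from at least $5/(4\mu R)+0.004$ to at most $5/(4\mu R)$. The number of steps this takes is at least

$$
\frac{\log(1+0.0032\mu R)}{-\log(1-4\mu)}\ge\frac{0.0032\log(1+\mu R)}{5\mu}\ge\frac\ell{2000}.
$$

The number $N$ of origin steps before iteration $k$ is therefore at most $1+2000k/\ell$.

Each far step after $k_0$, including step $k_0$ itself, raises $A+T$ by $(R-1-c)\delta$, and $A+T$ stays in $[-5,1]$. So the values of $\delta$ in any run of far steps sum to less than $0.1$. By (14) and $P_{k_0}\ge1/203$,

$$
1/P_k\le203+0.1(N+1)+1.3N\le205+2800k/\ell.
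$$

Since $f(x_k)-p^\star\ge P_k$, the theorem follows. ∎

## D Proof of Theorem 4

We prescribe a trajectory together with its function values and gradients, and then interpolate. A related strategy is used in [1] to produce nonconvergent CG iterates. The use of a fresh coordinate at each step follows the standard lower bound [10]. We rely on the following result.

**Lemma 2** ([14, Corollary 1])**.** *Finitely many triples $(x_i,g_i,f_i)$ are the points, gradients and values of a convex function on $\mathbf R^n$ whose gradient is $L_0$-Lipschitz in the Euclidean norm if and only if, for all $i,j$,*

$$
f_i-f_j-g_j^T(x_i-x_j)\ge\frac{\|g_i-g_j\|_2^2}{2L_0}.
$$

**The trajectory** Let $J=\lfloor R/40\rfloor$, $M=\lceil k/J\rceil$ and $\lambda=M/R$. Then $R^3\le M\le160k/R$. We work in dimension $1+J(M+2)$ and name the coordinate vectors $x^\star$, $u_j$, $v_j$ and $e_{j,i}$, for $1\le j\le J$ and $1\le i\le M$. Let $\Pi_j$ be the projection onto the span of $e_{j,1},\ldots,e_{j,M}$, and put

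$$
q_j(x)=(u_j+v_j/R)^Tx+\frac\lambda2\|\Pi_jx\|_2^2.
$$

Starting from $z_1=0$, cycle $j$ visits the points $z_j,z_j',y_{j,0},\ldots,y_{j,M}$. Here

$$
z_j'=(1-1/R)z_j+u_j,\qquad y_{j,0}=(1-1/R)z_j'+v_j,
$$

and $y_{j,i}$ minimizes $q_j$ on the segment from $y_{j,i-1}$ to $Re_{j,i}$. For $j<J$, the next cycle starts at $z_{j+1}=y_{j,M}/2$. The supports of these points are nested.

We have $q_j(y_{j,0})=1$. At $y=y_{j,i-1}$, the slope of $q_j$ along the next segment is $-\nabla q_j(y)^Ty$, where

$$
0<q_j(y)\le\nabla q_j(y)^Ty\le2q_j(y)\le2.
$$

The second derivative along the segment is at least $\lambda R^2=MR$. So the minimizer is interior, the step size is at most $2/(MR)$, and $q_j$ falls by at most $2/(MR)$. It follows that, for all $i$,

$$
1-\frac2R\le q_j(y_{j,i})\le1,\qquad v_j^Ty_{j,i}\ge1-\frac2R,\qquad\|\Pi_jy_{j,i}\|_\infty\le\frac2M.
\tag{19}
$$

In particular, $\|y_{j,i}\|_1\le\|z_j\|_1+4$. By induction, every point of the trajectory has $\ell_1$-norm at most $8$.

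**Values and gradients** Set $f(x^\star)=0$ and $g(x^\star)=0$. With $b_j=\frac14-5(j-1)/R$, set

$$
f(z_j)=b_j,\qquad f(z_j')=b_j-\frac1R,\qquad f(y_{j,i})=b_j-\frac2R-1+q_j(y_{j,i}).
$$

These values decrease along the trajectory and lie in $[\frac18,\frac14]$.

Let $g(y_{j,i})=\nabla q_j(y_{j,i})$. For $x\in\{z_j,z_j'\}$, let $g(x)$ have entry $-1$ in coordinate $x^\star$ and in every coordinate $u_l$ or $v_l$ outside the support of $x$, with zeros elsewhere. By (19) and $\lambda\ge R^2$, every prescribed gradient satisfies

$$
\|g\|_2^2\le\max\{2J+1,\ 2+4\lambda/R\}\le5\lambda/R.
\tag{20}
$$

**The interpolation inequalities** For distinct data points $x$ and $x'$, let

$$
\beta=f(x')-f(x)-g(x)^T(x'-x).
$$

We claim that

$$
\beta>\frac{\|g(x')-g(x)\|_2^2}{40\lambda}.
\tag{21}
$$

If both points have the form $y_{j,i}$ with the same $j$, then $\beta=\|g(x')-g(x)\|_2^2/(2\lambda)>0$, and (21) holds. For all other pairs, it suffices by (20) to show that $\beta\ge1/R$. There are three cases.

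1. Suppose $x=x^\star$. Then $\beta=f(x')\ge1/8$.

2. Suppose $x\in\{z_j,z_j'\}$, so that $g(x)^Tx=0$.
   - If $x'$ comes earlier, then $g(x)^Tx'=0$ and $\beta=f(x')-f(x)\ge1/R$.
   - If $x'$ comes later or equals $x^\star$, then by (19) it has an entry of at least $\frac12(1-2/R)\ge0.475$ in a coordinate where $g(x)$ equals $-1$. Hence $\beta\ge0.475-\frac14$.

3. Suppose $x=y_{j,i}$, so that $g(x)\ge0$ and $g(x)^Tx\ge q_j(x)\ge0.95$.
   - If $x'$ comes before $z_j'$ or equals $x^\star$, then $g(x)^Tx'=0$ and $\beta\ge0.95-\frac14$.
   - If $x'=z_j'$, then $g(x)^Tx'=1$ and $\beta=1/R+g(x)^Tx-q_j(x)\ge1/R$.
   - If $x'$ belongs to a later cycle, then $g(x)^Tx'\le\frac12g(x)^Ty_{j,M}\le\frac12g(x)^Tx$. The second inequality holds because $q_j$ is convex and $q_j(y_{j,M})\le q_j(x)$. Hence $\beta\ge0.475-\frac14$.

**The objective** The inequalities (21) are strict and finite in number, so they survive small perturbations of the data. Take a sufficiently small $\tau\in(0,1)$. At each point from which the trajectory moves toward $Rw$ for a coordinate vector $w$, subtract $\tau w$ from the prescribed gradient. Then apply Lemma 2, with $L_0=20\lambda$, to the triples

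$$
\big(x,\ g(x)-\tau x,\ f(x)-\tfrac\tau2\|x\|_2^2\big).
$$

Call the resulting function $\tilde f$, and define

$$
f(x)=\tilde f(x)+\frac\tau2\|x\|_2^2+\frac\lambda2(\mathbf 1^Tx-8)_+^2.
$$

This function is strongly convex and has the prescribed values and perturbed gradients. Its gradient is Lipschitz with respect to the $\ell_1$-norm with $L=22\lambda$. Its minimizer is $x^\star$, and $p^\star=0$. The sum of the first two terms is also minimized at $x^\star$, so it is nonnegative. Hence $f(x)\le f(0)=\frac14$ forces $\mathbf 1^Tx\le9$, which shows that $D\le9$.

**CG follows the trajectory** At $y_{j,M}$ the gradient is nonnegative, so the origin is selected. At every other point, the perturbation makes the intended coordinate the unique most negative entry of the gradient.

It remains to check that the derivative along each segment vanishes at the prescribed next point. That point's perturbation lies outside its support, and the whole segment is supported within it. We may therefore use the unperturbed gradients. For these,

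$$
g(z_j')^T(Ru_j-z_j)=0,\qquad g(y_{j,0})^T(Rv_j-z_j')=1-1=0,\qquad g(z_{j+1})^Ty_{j,M}=0.
$$

At $y_{j,i}$ with $i\ge1$, the derivative vanishes by construction. By strict convexity, each prescribed point is the unique result of the exact line search.

The trajectory has $J(M+3)>k$ points, so $f(x_k)-p^\star\ge\frac18$. Finally, $L=22M/R\le3520k/R^2$, and therefore

$$
f(x_k)-p^\star\ge\frac{LR^2}{28160\,k}.\qquad∎
$$
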